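# How much nonmonotone memory replaces bounded horizontal vectors in a conic trust-region method?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu, Zhang and Zhang [J. Comput. Appl. Math. 220 (2008) 119–128] analysed a nonmonotone conic trust-region method under the assumption that its horizontal vectors are bounded. We show that a finite nonmonotone memory can replace this assumption, provided that the trust region avoids the pole of the model. We assume bounded iterates, bounded and uniformly positive definite model matrices, and steps that achieve a fixed fraction of the optimal model reduction. Once the memory reaches an explicit threshold, the gradients tend to zero and an $\varepsilon$-stationary point is found in $O(\varepsilon^{-2})$ evaluations. For exact subproblem solutions in dimension at least two, distinct ratio thresholds and a contraction factor at most $1/2$, the threshold is also necessary, apart from an equality case. With the published parameters and exact solutions, convergence is guaranteed if and only if the memory parameter satisfies $M\ge20$.

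*Keywords:* Unconstrained optimization; Trust-region method; Conic model; Nonmonotone memory; Sharp threshold

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f\in C^2(\mathbb R^n)$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

Conic models are due to Davidon [4], and Di and Sun [6] placed them in a trust-region framework. A trial step at $x_k$ is obtained from

$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TB_ks}{(1-\alpha_k^Ts)^2}\quad\text{s.t.}\quad\|s\|\le\Delta,\quad 1-\alpha_k^Ts>0,\tag{1.2}$$

where $\alpha_k$ is the horizontal vector. Qu, Zhang and Zhang [10] combined (1.2) with the nonmonotone rule of Grippo, Lampariello and Lucidi [8], which Deng, Xiao and Zhou [5] had used with quadratic trust-region models. Their Algorithm NCTR compares a trial value with the largest of up to $2M+1$ recent function values. A nonmonotone conic method for bound constraints was given later by Zhao [12].

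Two conditions on $\alpha_k$ appear in [10]. The first, $\|\alpha_k\|\Delta<1$, keeps the pole of the model outside the trust region. The second is $\sup_k\|\alpha_k\|<\infty$, which is also assumed in later work such as [13]. Under the first condition alone, $\|\alpha_k\|$ may be of order $1/\Delta$. The model can then have an error of first order in $\Delta$, however small the radius is.

This situation is not covered by the theory of growing model Hessians, from Powell [9] to the recent framework of Rieussec and Bastin [11]. It is closer to Carter's analysis of relative gradient errors [1], but that analysis requires the error to be small enough for the ratio test, and no such restriction is made here.

In [10] the memory does not help to prove that steps are accepted: the reference value is simply bounded below by $f_k$. We ask whether the memory can take the place of the second condition, and how much of it is needed. We know of no earlier treatment of this question.

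Let $c_0$ be the acceptance threshold, $c_2$ the threshold for enlarging the radius, and $c_3$ the contraction factor. Under Assumption 3.1 below, we obtain the following answers.

1. For all parameter values, an explicit finite memory gives $g_k\to0$ and an $O(\varepsilon^{-2})$ evaluation bound, uniformly over all horizontal vectors that satisfy the first condition.
2. If $c_2+c_3<1$, no memory is needed. If $c_2+c_3>1$, $c_0<c_2$, $n\ge2$ and (1.2) is solved exactly, the memory needed is
$$\exp\left(\frac{2c_3(c_2+c_3-1)}{c_0(1-c_3)}\right)$$
up to a factor depending only on $c_2$ and $c_3$.
3. If in addition $c_2+2c_3\le2$, a scalar recursion gives the exact threshold, unless one of its terms is zero. Below the threshold, suitable horizontal vectors make the method converge to a nonstationary point of $\frac12\|x\|^2$, even with $B_k=I$.

The main tool is a lower bound, independent of $\alpha_k$, on the *product* of the actual and predicted reductions. While the radius is small and is not being enlarged, this bound forces the decreases stored in the memory to dominate a harmonic series. The series diverges, so a finite memory suffices. It diverges logarithmically, which accounts for the exponential threshold.

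Section 2 recalls the algorithm and defines the threshold. Section 3 proves convergence, Section 4 proves necessity, and Section 5 evaluates the threshold.

## 2. The algorithm

The reference value and the ratio for a trial step $s$ are

$$f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},\qquad r=\frac{f_{l(k)}-f(x_k+s)}{\operatorname{pred}_k(s)},\qquad \operatorname{pred}_k(s)=-\varphi_k(s).\tag{2.1}$$

We distinguish the radius $\bar\Delta_k$ with which iteration $k$ begins from the radius $\Delta_k$ at which its step is accepted.

**Algorithm NCTR** [10].

*Step 0.* Take $0<c_3<1<c_1$, $0<c_0\le c_2<1$, $\bar\Delta_0\ge\Delta_{\min}>0$, $\varepsilon\ge0$, an integer $M\ge0$ and a point $x_0$. Put $k=0$, $m(0)=0$ and $M_0=M$.

*Step 1.* Stop if $\|g_k\|\le\varepsilon$. Otherwise select $\alpha_k$ and $B_k$, and put $\Delta=\bar\Delta_k$.

*Step 2.* Obtain a trial step $s$ from (1.2).

*Step 3.* For $k\ge1$, put $m(k)=\min\{m(k-1)+1,2M,M_k\}$. Evaluate $r$. If $r\le c_0$, reject $s$: put $\Delta:=c_3\|s\|$ and $M_k:=M_k+1$, and return to Step 2.

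*Step 4.* Put $s_k=s$, $r_k=r$, $\Delta_k=\Delta$, $x_{k+1}=x_k+s_k$, $M_{k+1}=M_k$ and

$$\bar\Delta_{k+1}=\begin{cases}\max\{c_1\Delta_k,\Delta_{\min}\}&\text{if }r_k\ge c_2,\\ \Delta_k&\text{if }r_k<c_2.\end{cases}\tag{2.2}$$

Increase $k$ by one and return to Step 1.

Throughout, $m=2M$. An iteration is *very successful* if $r_k\ge c_2$. It is *contracting* if it contains a rejection and is not very successful.

To define the threshold, put

$$K=\frac{c_2}{1-c_3}-1,\qquad\bar K=\max\{1,K\}.$$

For $\gamma>0$ and $\nu\ge1$, run the recursion

$$z_0=c_3K,\qquad z_i=z_{i-1}-\frac{\gamma}{i-1+\nu+z_{i-1}}\tag{2.3}$$

until the first negative term, and let $\mu(\gamma,\nu)$ be the index of that term.

**Remarks.** (i) If $c_2+c_3<1$, then $\mu=0$. Otherwise, as long as $z_0,\dots,z_{i-1}\ge0$, comparison with the harmonic series gives

$$\gamma\ln\frac{i+\nu+z_0}{\nu+z_0}\le z_0-z_i\le\gamma(1+\ln i).\tag{2.4}$$

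In particular, $\mu(\gamma,\nu)\le(\nu+z_0)\exp(z_0/\gamma)<\infty$.

(ii) Restarting from a radius of at least $\Delta_{\min}$ is a known device; see [7]. In (2.2) it applies only after a very successful iteration. Our results depend on this rule, and on $\alpha_k$ being fixed during the inner cycle formed by Steps 2 and 3.

## 3. Convergence analysis

**Assumption 3.1.**

(i) The iterates lie in a bounded set $\Omega$.

(ii) Each $B_k$ is symmetric positive definite, with $\|B_k\|\le A$ and $\|B_k^{-1}\|\le A$.

(iii) $\|\alpha_k\|\bar\Delta_k<1$ for every $k$.

(iv) There is $\beta\in(0,1]$ such that every trial step is feasible for (1.2) and achieves at least $\beta$ times the optimal predicted reduction.

The global convergence theorem of [10] uses these conditions with $\beta=1$, together with a bound on $\{\alpha_k\}$. Condition (i) holds whenever the initial level set is bounded. The products in (iii) may tend to one. We put

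$$b=(1-\sqrt{1-\beta})^2,$$

so that $b=1$ for exact solutions.

We begin with estimates for a single subproblem. Part (d) is the product bound.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $s$ be a trial step with radius $\Delta$. Write $g=g_k$, $p=\operatorname{pred}_k(s)$ and $\tau=1-\alpha_k^Ts\in(0,2)$. Then*

*(a)* $p\ge\frac\beta4\|g\|\min\{\Delta,\|g\|/A\}$;

*(b)* $-g^Ts\ge\tau p$ *and* $\|s\|^2\le8A\tau^2p/\beta$;

*(c)* $\frac\beta8\min\{\Delta,\|g\|/A\}\le\|s\|\le4A\|g\|$;

*(d)* $\tau p^2\ge\frac b2\Delta^2\big(\max\{0,\|g\|-\sqrt{2Ap/\beta}\}\big)^2$.

**Proof.** Put $B=B_k$, $\|w\|_B^2=w^TBw$ and $a=\Delta\alpha_k$, so that $\|a\|<1$. Davidon's collinear scaling $w=s/\tau$ has inverse $s=w/(1+\alpha_k^Tw)$. It turns (1.2) into the minimization of

$$q(w)=g^Tw+\tfrac12\|w\|_B^2\quad\text{over}\quad E=\{w:\|w\|-a^Tw\le\Delta\}.\tag{3.1}$$

The set $E$ is compact and convex, and it contains the ball $\|w\|\le\Delta/2$. Let $w^*$ be the minimizer, $p^*=-q(w^*)$ and $h=g+Bw^*$. For every $w'\in E$,

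$$q(w')+p^*=h^T(w'-w^*)+\tfrac12\|w'-w^*\|_B^2,$$

and both terms on the right are nonnegative. Taking $w'=0$ and then $w'=w$ gives

$$-h^Tw^*\le p^*,\qquad\|w^*\|_B^2\le2p^*,\tag{3.2}$$

$$h^T(w-w^*)\le(1-\beta)p^*,\qquad\|w-w^*\|_B^2\le2p^*.\tag{3.3}$$

(a) Evaluate $q$ at the vector of length $\frac12\min\{\Delta,\|g\|/A\}$ in the direction $-g$, and use $p\ge\beta p^*$.

(b) The first inequality follows from $p\le-g^Tw$. By (3.2) and (3.3), $\|w\|^2\le A\|w\|_B^2\le8Ap^*$, which gives the second.

(c) Since $q(w)<0$, we have $\|w\|\le2A\|g\|$, and so $\|s\|\le4A\|g\|$. Moreover,

$$\|s\|\ge\frac{\|w\|}{1+\|w\|/\Delta}\ge\tfrac12\min\{\|w\|,\Delta\},\qquad\|w\|\ge\frac p{\|g\|}.$$

The lower bound now follows from (a).

(d) By (3.2), $\|h-g\|^2\le2Ap^*\le2Ap/\beta$. It is therefore enough to show that $2\tau p^2\ge b\Delta^2\|h\|^2$, and we may suppose $h\ne0$.

We have $w^*\ne0$, and Slater's condition holds in (3.1). With $u=w^*/\|w^*\|$, the optimality conditions give

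$$h=-\lambda(u-a),\qquad\lambda>0,\qquad(u-a)^Tw^*=\Delta.$$

Thus $P:=\lambda\Delta=-h^Tw^*\le p^*$. Put $v=s/\Delta$. Since $a^Tv=1-\tau$, (3.3) yields

$$\frac{P(1-u^Tv)}\tau=h^T(w-w^*)\le(1-\beta)p^*.$$

The vectors $u,v,a$ lie in the unit ball, so $\|u-v\|^2\le2(1-u^Tv)$ and $\|v-a\|^2\le2\tau$. By the triangle inequality,

$$\Delta\|h\|=P\|u-a\|\le\sqrt{2\tau}\Big(\sqrt{(1-\beta)Pp^*}+P\Big)\le\sqrt{2\tau}\,\frac{1+\sqrt{1-\beta}}\beta\,p=\sqrt{\frac{2\tau}b}\,p.\qquad\square$$

By (c), all iterates and trial points lie in a ball determined by $f$, $\Omega$ and $A$. Let $L>0$ be a Lipschitz constant for both $f$ and $\nabla f$ on this ball.

**Lemma 3.2.** *In the setting of Theorem 3.1, suppose that $\Delta\le\delta\|g\|$, where $\delta\le1/A$. Put $\eta(\delta)=(L/\beta)\sqrt{8A\delta}$. Then*

$$(1-\eta(\delta))\,\tau p\le f_k-f(x_k+s)\le(1+\eta(\delta))\,\|g\|\Delta.\tag{3.4}$$

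**Proof.** By Theorem 3.1(b) and (a),

$$\|s\|^2\le\Delta\tau\sqrt{8Ap/\beta}=\tau p\,\Delta\sqrt{\frac{8A}{\beta p}}\le\tau p\,\frac{\sqrt{32A\delta}}\beta.$$

Hence $|f_k-f(x_k+s)+g^Ts|\le\frac L2\|s\|^2\le\eta(\delta)\tau p$. Combine this with $\tau p\le-g^Ts\le\|g\|\Delta$. $\square$

Next we bound the length of the inner cycle.

**Theorem 3.3.** *Under Assumption 3.1 there are an integer $J$ and a constant $\kappa\in(0,1)$, independent of $k$ and of the horizontal vectors, such that each iteration has at most $J$ rejections and*

$$\Delta_k\ge\kappa\min\{\bar\Delta_k,\|g_k\|/A\}.\tag{3.5}$$

**Proof.** Choose $J\ge1$ so large that $\delta=4Ac_3^J$ satisfies $\delta\le1/A$ and $(1-\eta(\delta))(1-c_3^J)>c_0$.

After $J$ rejections we have $\Delta\le c_3^J\bar\Delta_k$, and hence $\tau\ge1-c_3^J$. Theorem 3.1(c) also gives $\Delta\le\delta\|g_k\|$. By (3.4) and $f_{l(k)}\ge f_k$, the next trial step is accepted.

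By Theorem 3.1(c), each rejection multiplies $\min\{\Delta,\|g_k\|/A\}$ by at least $c_3\beta/8$. So (3.5) holds with $\kappa=(c_3\beta/8)^J$. $\square$

For accepted steps we write $p_j=\operatorname{pred}_j(s_j)$, $\tau_j=1-\alpha_j^Ts_j$ and $D_j=f_j-f_{j+1}$. The following lemma is where the length of the memory matters.

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $m\ge\mu(bc_0/2,\bar K)$. There is $\delta\in(0,1/A]$, independent of the horizontal vectors, with the following property. Let $T$ be a set of consecutive iterations, none very successful, such that $\bar\Delta_j\le\delta\|g_j\|$ for all $j\in T$. Then at most $4m$ iterations in $T$ are contracting.*

**Proof.** Put $\gamma=bc_0/2$ and $\mu=\mu(\gamma,\bar K)$. In this proof, $o(1)$ denotes quantities bounded by a function that tends to zero with $\delta$ and depends only on $A,L,\beta$ and the parameters of the algorithm.

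Suppose that $T$ has a $(4m+1)$st contracting iteration $k$. The radii do not increase within $T$. For small $\delta$, (3.4) gives $D_j>0$ on $T$.

Let $k_1$ be the index following the $M$th contracting iteration of $T$, or the first index of $T$ if $M=0$. Then $k\ge k_1+3m$, and $M_j\ge2M$ for $j\ge k_1$. Consequently

$$m(j)=m,\qquad f_{l(j)}=f_{j-m}\qquad(k-2m\le j\le k).$$

Put $G=\|g_k\|$. Since $\|g_{j+1}-g_j\|\le L\delta\|g_j\|$ on $T$, we have

$$\|g_j\|=(1+o(1))G,\qquad0<D_j\le(1+o(1))G\Delta_j\qquad(k-3m\le j\le k).\tag{3.6}$$

*First, we bound the decrease stored at a contracting iteration.* Let $j\in[k-2m,k]$ be contracting. Then $\tau_j\ge1-c_3$ and $r_j<c_2$. By (3.4),

$$0\le f_{j-m}-f_j<c_2p_j-D_j\le\Big(\frac{c_2}{\tau_j}-1+\eta(\delta)\Big)\tau_jp_j\le(K+\eta(\delta))\tau_jp_j.$$

If $K<0$, this is already a contradiction for small $\delta$. So let $K\ge0$. As $\tau_jp_j\le\|g_j\|\Delta_j$, we obtain

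$$f_{j-m}-f_j\le(K+o(1))G\Delta_j.\tag{3.7}$$

Define

$$y_i=\frac{f_{k-m}-f_{k-i}}{G\bar\Delta_k},\qquad0\le i\le m.$$

Since $\Delta_k\le c_3\bar\Delta_k$, (3.7) with $j=k$ gives

$$0=y_m\le\dots\le y_0\le z_0+o(1).\tag{3.8}$$

*Second, we bound the predicted reductions in the last window.* Fix $1\le i\le m$ and put $j=k-i$. We claim that

$$f_{j-m}-f_{k-m}\le(i-1+\bar K+o(1))G\Delta_j.\tag{3.9}$$

If no iteration in $(j-m,j]$ is contracting, the left side is a sum of $i$ decreases, all made with radius $\Delta_j$. Then (3.6) proves the claim.

Otherwise let $t$ be the last contracting iteration in $(j-m,j]$, so that $\Delta_t=\dots=\Delta_j$. By (3.7),

$$f_{j-m}-f_t\le f_{t-m}-f_t\le(K+o(1))G\Delta_j.$$

The remaining term $f_t-f_{k-m}$ is nonpositive if $t\ge k-m$. If $t<k-m$, it is a sum of $k-m-t\le i-1$ decreases made with radius $\Delta_j$. This proves (3.9).

The step $s_j$ was accepted, and $\bar\Delta_k\le\Delta_j$. Therefore

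$$c_0p_j<(f_{j-m}-f_{k-m})+y_{i-1}G\bar\Delta_k\le(i-1+\bar K+y_{i-1}+o(1))G\Delta_j.\tag{3.10}$$

*Finally, we apply the product bound.* By (3.8) and (3.10), $p_j=o(1)G^2$. Theorem 3.1(d) and (3.4) then give

$$D_jp_j\ge(b/2-o(1))G^2\Delta_j^2.$$

Together with (3.10), this yields

$$y_{i-1}-y_i=\frac{D_j}{G\bar\Delta_k}\ge\frac{D_j}{G\Delta_j}\ge\frac\gamma{i-1+\bar K+y_{i-1}}-o(1).$$

The map $y\mapsto y-\gamma/(i-1+\bar K+y)$ is increasing and Lipschitz continuous on $[0,\infty)$. Starting from (3.8), induction gives $y_i\le z_i+o(1)$ for $0\le i\le\mu$. Since $\mu\le m$ and $z_\mu<0$, we get $y_\mu<0$ for small $\delta$, contrary to (3.8). $\square$

We can now prove the convergence theorem.

**Theorem 3.5.** *Let Assumption 3.1 hold, and suppose that*

$$2M\ge\mu(bc_0/2,\bar K).\tag{3.11}$$

*(i) For $0<\varepsilon\le1$, Algorithm NCTR stops after at most $C\varepsilon^{-2}$ function and gradient evaluations. The constant $C$ depends only on $f,\Omega,A,\beta$ and the parameters $c_0,c_2,c_3,M,\Delta_{\min}$.*

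*(ii) For $\varepsilon=0$, either the algorithm stops at a stationary point or $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** (i) Take $\delta$ from Lemma 3.4 and put $\rho=\min\{\Delta_{\min},\delta\varepsilon\}$. We show that every iteration performed satisfies

$$\Delta_k\ge\kappa^{4m+2}\rho.\tag{3.12}$$

Let $t\le k$ be the last index with $\bar\Delta_t\ge\rho$. It exists because $\bar\Delta_0\ge\Delta_{\min}$. By (3.5), $\Delta_t\ge\kappa\rho$.

If $t<k$, then (2.2) shows that none of $t,\dots,k-1$ is very successful. Lemma 3.4 applies to $t+1,\dots,k-1$. Hence at most $4m+1$ of the iterations $t+1,\dots,k$ contain a rejection. By (3.5), each of these multiplies the radius by at least $\kappa$. This proves (3.12).

Let $F_k=\max\{f_j:\max(0,k-m)\le j\le k\}$. Since $f_{l(k)}\le F_k$,

$$f_{k+1}\le F_k-c_0p_k,\tag{3.13}$$

so $F_k$ is nonincreasing. By Theorem 3.1(a) and (3.12), $F_k$ falls by at least $\frac14c_0\beta\kappa^{4m+2}\varepsilon\rho$ in every $m+1$ iterations. The function $f$ is bounded on $\Omega$, and each iteration uses at most $J+1$ trial steps. This proves (i).

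(ii) Suppose that the run is infinite. By (i), $\liminf\|g_k\|=0$.

We first use the argument of [8]. Let $F_\infty=\lim F_k$. Theorem 3.1(b) gives $\|s_k\|^2\le32Ap_k/\beta$. By (3.13), along any subsequence with $f_{k+1}\to F_\infty$ we have $s_k\to0$, and hence $f_k\to F_\infty$.

Choose $\ell_k\in[k-m,k]$ with $f_{\ell_k}=F_k$. By induction on $j$, $f_{\ell_k-j}\to F_\infty$ for $0\le j\le m$. Every $k$ has the form $\ell_{k+m}-j$ with $0\le j\le m$. Therefore

$$f_k\to F_\infty,\qquad p_k\to0,\qquad s_k\to0.\tag{3.14}$$

We finish by adapting the usual passage from the lower limit to the limit [3, Section 6.4]. Suppose that $\|g_k\|\ge2\omega>0$ infinitely often. Then there are arbitrarily late blocks $T=\{k,\dots,k'-1\}$ with $\|g_k\|\ge2\omega$, $\|g_{k'}\|<\omega$, and $\|g_j\|\ge\omega$ on $T$. Each block satisfies $\Lambda:=\sum_{j\in T}\|s_j\|\ge\omega/L$.

By (3.14) and Theorem 3.1(a), $\Delta_j\to0$ on these blocks. On all sufficiently late blocks, Theorem 3.1(d) and (3.4) therefore give

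$$D_jp_j\ge\tfrac b4\omega^2\|s_j\|^2.$$

By (3.13), $c_0p_j\le L\sum_{i=j-m}^j\|s_i\|$. Since $s_i\to0$, late blocks satisfy $\sum_Tp_j\le2L(m+1)\Lambda/c_0$. The Cauchy–Schwarz inequality now gives

$$f_k-f_{k'}=\sum_TD_j\ge\frac{b\omega^2\Lambda^2}{4\sum_Tp_j}\ge\frac{bc_0\omega^3}{8L^2(m+1)}.$$

This contradicts the convergence of $f_k$. $\square$

The constant $C$ produced by this proof grows exponentially with $M$. We make no claim that it is sharp.

## 4. Necessity of the memory

In this section $n\ge2$, $f(x)=\frac12\|x\|^2$ and $B_k=I$. At a point $x\ne0$ with radius $\Delta$ and horizontal vector $\alpha$, write

$$G=\|x\|,\qquad e=-x/G,\qquad\xi=\Delta/G,\qquad a=\Delta\alpha.$$

For a step $s=\Delta u$ with $\|u\|=1$, put $d=e^Tu$ and $\tau=1-a^Tu$. Then

$$\frac{f(x)-f(x+s)}{G\Delta}=d-\frac\xi2,\qquad\frac{\operatorname{pred}(s)}{G\Delta}=\frac d\tau-\frac\xi{2\tau^2}.\tag{4.1}$$

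We need two kinds of exact steps, which we call *straight* and *oblique*.

**Lemma 4.1.** *(i) If $a=te$ with $0\le t\le1-\xi$, the solution of (1.2) is $s=\Delta e$.*

*(ii) Fix $0<d\le1$ and $0<\tau<2d^2$. There is $\sigma<1$ such that, for all sufficiently small $\xi$, some $a$ with $\|a\|\le\sigma$ makes the solution of (1.2) a step $\Delta u$ with these values of $d$ and $\tau$.*

**Proof.** Problem (3.1) is strictly convex. For $\|a\|<1$, the step $\Delta u$ is therefore the unique solution of (1.2) if

$$Ge-\frac\Delta\tau u=\lambda(u-a)\quad\text{for some }\lambda\ge0.\tag{4.2}$$

This proves (i). For (ii), take a unit vector $u$ with $e^Tu=d$, and put

$$a=u-\frac{\tau e-\xi u}{d-\xi/\tau}.$$

Then $1-a^Tu=\tau$, and (4.2) holds with $\lambda=(G/\tau)(d-\xi/\tau)$, which is positive for small $\xi$. As $\xi\to0$, we have $\|a\|^2\to1-2\tau+\tau^2/d^2<1$. $\square$

**Theorem 4.2.** *Let $c_0<c_2$ and $\varepsilon=0$. Suppose that (2.3), with $\gamma=c_0/2$ and $\nu=1$, gives $z_0,\dots,z_{2M}>0$. For every $x_0$ of sufficiently large norm, there are horizontal vectors with*

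$$\sup_k\|\alpha_k\|\bar\Delta_k<1$$

*such that Algorithm NCTR, applied to $\frac12\|x\|^2$ with $B_k=I$ and exact subproblem solutions, converges to a nonstationary point.*

**Proof.** *Choice of constants.* For $\gamma'>0$, put $y_m=0$ and determine $y_{m-1}<\dots<y_0$ successively as the positive solutions of

$$y_i=y_{i-1}-\frac{\gamma'}{i+y_{i-1}}.$$

The right side increases with $y_{i-1}$. For $\gamma'=c_0/2$, the inequality $y_m<z_m$ thus implies $y_0<z_0$. By continuity, we can fix $\gamma'\in(c_0/2,c_2/2)$ with $y_0<z_0$. Fix $\hat r\in(c_0,2\gamma')$, and for $1\le i\le m$ put

$$d_i=y_{i-1}-y_i\in(0,1),\qquad\hat\tau_i=\frac{\hat r\,d_i}{i+y_{i-1}}=\frac{\hat r}{\gamma'}d_i^2<2d_i^2.$$

We also fix $t_*\in(0,1)$ with

$$(1-t_*)(1+y_0)<c_0<(1-c_3t_*)(1+y_0/c_3)<c_2.\tag{4.3}$$

To see that this is possible, denote the two products by $U(t_*)$ and $V(t_*)$. We have $U<V$ on $(0,1]$, $U(1)=0$ and $V(0)\ge1$. Also $V(1)<c_2$, because $y_0<z_0$. If $V(1)\ge c_0$, take $t_*$ slightly below $1$. Otherwise take it slightly below the root of $V(t)=c_0$.

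*Uniformity of the errors.* The run will consist of $M$ preliminary iterations followed by cycles of $2m+1$ iterations. All iterations of a cycle begin with the same radius, and each cycle multiplies this radius by $c_3$. Thus, at every stage of the construction, the iterates and trial points lie within distance

$$R=c_1^M\bar\Delta_0\Big(M+\frac{2m+1}{1-c_3}\Big)$$

of $x_0$. This number does not depend on $x_0$.

Below, $o(1)$ refers to $\|x_0\|\to\infty$ and is uniform in the iteration. In particular, $\xi=o(1)$ and $G=(1+o(1))\|x_0\|$. Every step used has $d\in\{1,d_1,\dots,d_m\}$, so it decreases $f$ by (4.1). Hence $f_{l(k)}=f_{k-m(k)}$.

*Preliminary iterations.* For $k<M$, take $a=(1-\xi)e$. The first trial step has predicted reduction $G^2/2$, whereas the numerator in (2.1) is at most $R\|x_0\|$. This step is therefore rejected. The later trials are straight by Lemma 4.1(i), and one of them is accepted, since their ratios are at least $\tau(1-\xi/2)$, which tends to one as the radius shrinks. After these iterations, $M_k\ge2M$.

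*A cycle with radius $\Delta$.* Each cycle has three parts.

1. Take $m$ straight steps with $a=te$. The ratio is at least $1$ for $t=0$, and it is $o(1)$ for $t=1-\xi$. By continuity we can choose $t$ at each step so that the ratio equals $\hat r$. These steps are accepted and leave the radius unchanged. After them, $m(k)=m$.

2. Take $m$ oblique steps from Lemma 4.1(ii), with parameters $(d_i,\hat\tau_i)$ in the order $i=m,\dots,1$. At the step labelled $i$, the numerator in (2.1) consists of $i$ straight decreases and the oblique decreases labelled $m,\dots,i$. By (4.1), the ratio is
$$\frac{i+y_{i-1}}{d_i/\hat\tau_i}+o(1)=\hat r+o(1).$$
These steps are also accepted and leave the radius unchanged.

3. Take $a=t_*e$. The stored decrease $f_{l(k)}-f_k$ is now $(y_0+o(1))G\Delta$. The trial step $\Delta e$ has ratio $U(t_*)+o(1)$ and is rejected, by (4.3). The next trial step is $c_3\Delta e$, with ratio $V(t_*)+o(1)\in(c_0,c_2)$. It is accepted, and the next cycle begins with radius $c_3\Delta$.

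For large $\|x_0\|$, the construction therefore continues indefinitely. The path has length at most $R$, so $x_k\to x^*$ with $\|\nabla f(x^*)\|\ge\|x_0\|-R>0$.

*Distance from the pole.* In parts 2 and 3, $\|a\|$ is bounded away from one by construction. Consider part 1 of any cycle after the first. The numerator in (2.1) is at most $2(m+1)G\Delta/c_3$. By (4.1), the predicted reduction is at least $G\Delta/(2(1-t))$. Hence $1-t\ge\hat rc_3/(4(m+1))$. Only finitely many iterations remain, and each has $\|a\|<1$. $\square$

We call $M$ *sufficient* if every infinite run that satisfies Assumption 3.1 with $\beta=1$ has $g_k\to0$.

**Corollary 4.3.** *Let $n\ge2$ and $c_0<c_2$.*

*(i) If $c_2+c_3<1$, every $M\ge0$ is sufficient.*

*(ii) If $c_2+c_3>1$, then $M$ is sufficient when $2M\ge(\bar K+z_0)\exp(2z_0/c_0)$. It is not sufficient when $2M<\exp(2z_0/c_0-1)$.*

*(iii) Let $c_2+2c_3\le2$, and suppose that no term of (2.3) with $\gamma=c_0/2$ and $\nu=1$ is zero. Then $M$ is sufficient if and only if*

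$$2M\ge\mu(c_0/2,1).$$

**Proof.** Parts (i) and (ii) follow from Theorems 3.5 and 4.2 and Remark (i) of Section 2. In (iii) we have $\bar K=1$, so the two theorems use the same recursion. $\square$

**Remarks.** (i) The horizontal vectors in Theorem 4.2 are unbounded, so there is no conflict with [10]. They are chosen adversarially, and we do not claim that a particular interpolation formula produces them.

(ii) Assumption 3.1(iv) cannot be weakened to the usual Cauchy decrease condition. Let $c_0<c_2$ and $c_2+c_3>1$, and let $M$ be arbitrary. Choose $\hat r\in(c_0,c_2)$ and $0<d<1-\hat r$ with $md<z_0$. Put $y_i=(m-i)d$ and $\hat\tau_i=\hat rd/(i+y_{i-1})$.

In part 2 of each cycle, use the feasible step $\Delta u$, where $e^Tu=d$ and $a=(1-\hat\tau_i)u$. Its predicted reduction is at least $(1/\hat r-o(1))G\Delta$. This exceeds $G\Delta/(1-d)$, which bounds the predicted reduction of every feasible step in the direction $-g_k$. The ratio is again $\hat r+o(1)$, and the rest of the proof is unchanged. So for every $M$ the method can fail with steps that are at least as good as the Cauchy step.

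## 5. Numerical values of the threshold

The experiments in [10] use $c_0=0.1$, $c_2=0.7$ and $c_3=0.5$. For exact subproblem solutions, (2.3) becomes

$$z_0=0.2,\qquad z_i=z_{i-1}-\frac{0.05}{i+z_{i-1}}.$$

**Table 1.** Terms of the recursion, rounded to four decimals.

| $i$ | 1 | 2 | 5 | 10 | 20 | 30 | 38 | 39 |
|---|---|---|---|---|---|---|---|---|
| $z_i$ | 0.1583 | 0.1352 | 0.0973 | 0.0654 | 0.0321 | 0.0122 | 0.0006 | −0.0007 |

Thus $\mu=39$, and by Corollary 4.3(iii), $M$ is sufficient exactly when $M\ge20$. The values $M\le14$ tested in [10] all lie below this threshold. Table 2 shows the effect of changing the parameters.

**Table 2.** Least sufficient $M$ for $n\ge2$.

| $c_0$ | $c_2$ | $c_3$ | Least sufficient $M$ |
|---|---|---|---|
| 0.1 | 0.7 | 0.25 | 0 |
| 0.25 | 0.75 | 0.5 | 3 |
| 0.2 | 0.7 | 0.5 | 3 |
| 0.1 | 0.7 | 0.5 | 20 |
| 0.01 | 0.7 | 0.5 | more than $10^{16}$ |

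The last row follows from Corollary 4.3(ii). With so small an acceptance threshold, no practical memory replaces the bound on the horizontal vectors. Choosing $c_2+c_3<1$ removes the need for that bound at every memory length.
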